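\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Optimality of moment-based PPT criteria]{Optimality of moment-based PPT criteria on random bipartite states of full rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $\lfloor\lambda d^2\rfloor$. Lancien and McShane showed that level $m$ of the hierarchy of moment-based PPT criteria detects $\rho$ up to the threshold $\lambda_m=4\cos^2(\pi/(m+2))$. We prove that these thresholds govern all measurement protocols. For fixed $m\geq2$ and fixed $\lambda\in(\lambda_{m-1},\lambda_m)$, the number of copies needed to certify that $\rho$ is not PPT, with arbitrary collective measurements and constant error probability, is $\Theta(d^{4-4/(2m+1)})$ as $d\to\infty$. This order is attained by estimating moments of order at most $2m+1$. The copy complexity is thus determined for all $1<\lambda<4$ other than the thresholds, and its exponent is a staircase function of $\lambda$. For the lower bound we construct PPT states which imitate the induced ensemble, by alternating polynomial operations on a matrix and on its partial transpose. The proof combines free probability, Gauss quadrature and a diagrammatic expansion with iterated Poincar\'e inequalities.
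\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

The usual way of showing that a bipartite state $\rho$ is entangled is to show that its partial transpose $\rho^\Gamma$ is not positive, i.e.~that $\rho$ is not PPT. In an experiment one only holds copies of $\rho$, and reconstructing a state on $\C^d\otimes\C^d$ takes of order $d^4$ of them. The moment-based PPT criteria \cite{Elb20,YIG21} were designed to avoid this cost. Level $m$ of this hierarchy checks whether the matrix $(\Tr((\rho^\Gamma)^{i+j+1}))_{0\le i,j\le m}$ is positive semi-definite. Lancien and McShane \cite{LM26} determined its power on random states induced by an environment of dimension $\lambda d^2$: it is typically violated below, and satisfied above, the threshold
\[ \lambda_m=4\cos^2\left(\frac{\pi}{m+2}\right). \]
These numbers increase from $\lambda_1=1$ to the PPT threshold $4$ of \cite{Aub12}. They also asked whether the individual levels have an operational meaning.

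The aim of this paper is to compare the hierarchy with everything else that one could measure. A priori, $\lambda_m$ is a feature of one particular test. Another test could use other local unitary invariants, exploit the positivity of $\rho$ together with that of $\rho^\Gamma$, or not estimate polynomials at all. We show that none of this saves more than a constant factor. The precise statement is Corollary \ref{cor:main}.

\begin{theorem}[Main result, informal version]
Fix $m\geq2$ and $\lambda_{m-1}<\lambda<\lambda_m$. Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $\lfloor\lambda d^2\rfloor$. Among all collective measurements, the smallest number of copies needed to certify, with constant error probability, that $\rho$ is not PPT is
\[ \Theta\big(d^{\,4-4/(2m+1)}\big)\qquad\text{as } d\to\infty. \]
\end{theorem}

The cost is thus $d^{16/5}$ for $1<\lambda<2$, then $d^{24/7}$ for $2<\lambda<(3+\sqrt5)/2$, and so on. Away from the thresholds, the first level that detects $\rho$ determines the optimal number of copies, which gives that level an operational meaning. Here a certificate has to reject every PPT state, entangled or not. We make no claim about tests that only have to reject separable states.

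The exponent itself is familiar: estimating the R\'enyi entropy of integer order $k$ in dimension $D$ takes $\Theta(D^{2-2/k})$ copies \cite{AISW20}, and our upper bound adapts known variance computations \cite{BOW19,AISW20,BST26}. The main contribution is the lower bound. The closest earlier results are the moment-matching lower bounds for spectral properties of Fanizza, O'Donnell and Wadhwa \cite{FOW26} and of Wang \cite{Wan26}. They compare two unitarily invariant ensembles chosen for the purpose. In our problem one ensemble is imposed. Moreover, changing its spectrum does not help, because partial transposes of unitarily invariant matrices are, under mild assumptions, asymptotically semicircular \cite{MP23}. Limits on detecting random states through expectation values of single-copy observables were obtained in \cite{LLCM22}, and optimal dimension-free criteria based on finitely many invariants are studied in \cite{MGN26}.

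The lower bound has two parts. We first show that $o(D^{2-2/k})$ copies cannot distinguish the induced ensemble from a well-conditioned Lipschitz function of Gaussian matrices whose cumulant tensors of order less than $k$ are close enough. No symmetry is needed for this. We then build such a random matrix which is PPT, as soon as $\lambda>\lambda_{m-1}$. Its spectrum imitates the Marchenko--Pastur law, while the spectrum of its partial transpose imitates the $m$-point Gauss quadrature of the semicircle law. The smallest node of this quadrature is $-\sqrt{\lambda_{m-1}}$, which explains the thresholds. To control both spectra at once we alternate between the matrix and its partial transpose, adding orthogonal increments that look like fresh noise from the other side. This idea is borrowed from approximate message passing \cite{BM11,Mon19}, although we use no result of that theory.

Section \ref{sec:setting} defines the problem and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:indist} reduces indistinguishability to cumulant matching. Section \ref{sec:schemes} analyzes alternating constructions in general, and Section \ref{sec:construction} designs the one we need. The main result is derived in Section \ref{sec:main} and open questions are listed in Section \ref{sec:conclusion}. Two appendices contain a lemma on planar graphs and the proof that our matrices have no eigenvalues far below their limiting spectrum.

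\section{Certifying that a random state is not PPT}\label{sec:setting}

\subsection{Notation}

Throughout, $\lambda$ and $m$ are fixed, $d$ is large, and
\[ D=d^2,\qquad s=\lfloor\lambda D\rfloor,\qquad k=2m+1,\qquad \sigma=\lambda^{-1/2}. \]
Constants $c,C>0$ may depend on any fixed data, but never on $d$ or on the number $n$ of copies. An event is \emph{overwhelming} if it has probability at least $1-Ce^{-cD}$. We write $\tr=\Tr/D$, and $\|\cdot\|_p$ for Schatten norms. For a tensor or a multilinear form, $\|\cdot\|_2$ is the Euclidean norm of its coefficients in an orthonormal basis.

Let $\HH$ be the Euclidean space of Hermitian operators on $\C^d\otimes\C^d$. The partial transposition $\Gamma$ is an isometry of $\HH$. A \emph{GUE matrix} is a centered Gaussian vector of $\HH$ with covariance $\mathrm{Id}/D$. A real function $g$ of independent GUE matrices satisfies the Poincar\'e inequality $\Var g\le D^{-1}\E\|\nabla g\|_2^2$. If $g$ is $L$-Lipschitz, it deviates from its mean or median by $t$ with probability at most $2e^{-Dt^2/2L^2}$ (see \cite{AS17} for concentration and for net arguments). A Lipschitz function on $\R$ acts on $(\HH,\|\cdot\|_2)$ as a Lipschitz map. In particular this holds for \emph{clipping} the eigenvalues to an interval. We call a random element of $\HH$ \emph{regular} if it is a $C$-Lipschitz function of a fixed number of independent GUE matrices and its operator norm is at most $C$.

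We use free probability as in \cite{NS06}. Free cumulants are denoted by $\kappa_j$. The Marchenko--Pastur law $\mathrm{MP}_\lambda$ is normalized so that $\kappa_j=\lambda^{1-j}$. For $\lambda>1$ its support is $[(1-\sigma)^2,(1+\sigma)^2]$.

\subsection{Random induced states and copy complexity}

Let $G$ be a $D\times s$ matrix of independent standard complex Gaussians, and let $W=GG^*/s$. The random induced state is $\rho=W/\Tr W$. We need two known facts.

\begin{theorem}[\cite{Aub12}, {\cite[Sections 5 and 6]{LM26}}]\label{th:known}
For every $j$, $\tr((D\rho)^j)$ and $\tr((D\rho^\Gamma)^j)$ converge in probability to the $j$-th moments of $\mathrm{MP}_\lambda$ and of the semicircle law $\mathrm{SC}_\lambda$ with mean $1$ and variance $1/\lambda$, respectively. If $\lambda<\lambda_m$, there is a real polynomial $q$ of degree at most $m$ with $\int xq(x)^2\,d\mathrm{SC}_\lambda(x)<0$.
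\end{theorem}

\begin{definition}
An $n$-copy \emph{certificate} is an operator $0\le M\le I$ on $(\C^d\otimes\C^d)^{\otimes n}$ such that $\Tr(M\omega^{\otimes n})\le1/3$ for every PPT state $\omega$. The \emph{copy complexity} $N(d,\lambda)$ is the least $n$ for which some certificate satisfies $\E\Tr(M\rho^{\otimes n})\ge2/3$ for the random induced state $\rho$.
\end{definition}

Every protocol, adaptive or collective, is described by such an operator $M$, which may depend on $d$ and $\lambda$.

\section{Certification from partially transposed moments}\label{sec:upper}

\begin{proposition}\label{prop:upper}
If $m\ge1$ and $0<\lambda<\lambda_m$, then $N(d,\lambda)\le CD^{2-2/k}$.
\end{proposition}

\begin{proof}
Let $n=\lceil KD^{2-2/k}\rceil$, where $K\geq1$ will be chosen last. For an arbitrary state $\omega$, put $A=D\omega$, $B=A^\Gamma$, $u=\tr A^k$ and $t_j=\tr B^j$.

\emph{Estimators.} We have $t_j=D^{j-1}\Tr(R_j\omega^{\otimes j})$, where $R_j$ shifts the $j$ first subsystems cyclically and the $j$ second subsystems in the opposite direction. Let $\hat t_j$ be the average of $D^{j-1}R_j$ over all ordered $j$-tuples of distinct copies. It is Hermitian and has mean $t_j$. Disjoint tuples are uncorrelated, and two random tuples share $i$ copies with probability $O(n^{-i})$. Hence, by Cauchy--Schwarz,
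\[ \Var\hat t_j\le C\sum_{i=1}^j n^{-i}\max_Y\Tr(\omega^{\otimes i}YY^*), \]
where $Y$ ranges over the contractions of $D^{j-1}R_j$ with $\omega$ in $j-i$ of the copies.

Writing out the indices shows that $Y$ is $D^{i-1}\bigotimes_{l=1}^i(B^{a_l})^\Gamma$ times a permutation of the subsystems. Here $a_1+\dots+a_i=j-i$, and the $l$-th factor acts on one subsystem of copy $l$ and one of copy $l+1$ (modulo $i$). Each factor with $a_l\ge1$ touches at most two copies. On the copies touched we use $\omega\le\|A\|_\infty I/D$. Since $\Gamma$ is an isometry and $\|A\|_\infty\geq1$, this gives
\begin{equation}\label{eq:var}
\Var\hat t_j\le \frac CK\sum_{i=1}^jD^{2i/k-2}\max_{a_1+\dots+a_i=j-i}\ \prod_{l:\,a_l\ge1}\|A\|_\infty^2\,t_{2a_l}.
\end{equation}
Define $\hat u$ in the same way, with both shifts in the same direction. For it, $YY^*=D^{2i-2}\bigotimes_l A^{2a_l}$. Since $\|A\|_\infty\le(Du)^{1/k}$ and $u\ge1$, we get $\Var\hat u\le Cu^2/K$.

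\emph{The test.} Take $q$ from Theorem \ref{th:known}, perturbed if necessary so that its degree is exactly $m$. Put $Q(x)=xq(x)^2$ and $\int Q\,d\mathrm{SC}_\lambda=-3\delta<0$. Let $\hat T$ be the combination of $\hat t_1,\dots,\hat t_k$ with mean $T=\tr Q(B)$, and let $R$ exceed the $k$-th moment of $\mathrm{MP}_\lambda$. Measure $\hat u$ on $n$ copies and $\hat T$ on $n$ others. Accept if $\hat u\le2R$ and $\hat T\le-\delta$.

If $u>4R$, the test accepts with probability at most $C/K$ by Chebyshev's inequality. Suppose that $u\le4R$, so that $\|A\|_\infty\le CD^{1/k}$, and that $\omega$ is PPT. Then $t_k\ge1$, and for $a\geq1$,
\[ \|A\|_\infty^2t_{2a}\le CD^{2/k}\|B\|_\infty^{2a-2}t_2\le C(Dt_k)^{2a/k}. \]
So \eqref{eq:var} gives $\Var\hat T\le Ct_k^2/K$. On $[0,\infty)$ we have $Q(x)+\delta\ge cx^k$, whence $T+\delta\ge ct_k$. The test again accepts with probability at most $C/K$.

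For the induced state, with probability tending to $1$ we have $u\le R$, $T\le-2\delta$ and $t_{2a}\le C$ for $a<k$. Then \eqref{eq:var} gives $\Var\hat T\le C/K$, and the test accepts with probability at least $1-C/K$. It remains to take $K$ large.
\end{proof}

\section{Indistinguishability from cumulant matching}\label{sec:indist}

\subsection{Derivatives of acceptance probabilities}

Fix $0\le M\le I$ on $n\geq1$ copies, and set $F(A)=\Tr(MA^{\otimes n})/(\Tr A)^n$. The next lemma rests on the orthogonality behind the quantum Efron--Stein decomposition, which is used in \cite{BST26} to bound variances.

\begin{lemma}\label{lem:deriv}
If $cI\le A\le CI$, then $\|\nabla^jF(A)\|_2\le C_j(n/D)^{j/2}$ for every $j\geq1$.
\end{lemma}

\begin{proof}
Let $\omega=A/\Tr A$ and $f(\omega)=\Tr(M\omega^{\otimes n})$. Let $T$ belong to the $i$-th tensor power of the traceless part of $\HH$. Then $\nabla^if(\omega)[T]=\Tr(MY)$, where $Y$ is the sum, over ordered $i$-tuples of distinct copies, of $T$ on these copies tensored with $\omega$ on the others. By Cauchy--Schwarz, $\|Y\|_1\le\|(\omega^{\otimes n})^{-1/2}Y\|_2$. In the last norm, terms corresponding to different sets of copies are orthogonal, because $T$ is traceless in each factor. Therefore
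\[ \|Y\|_1^2\le i!\,n^i\|\omega^{-1}\|_\infty^i\|T\|_2^2\le C(nD)^i\|T\|_2^2. \]
Now write
\[ \frac{A+H}{\Tr(A+H)}=\omega+\frac{H-\omega\Tr H}{\Tr A}\Big(1+\frac{\Tr H}{\Tr A}\Big)^{-1}. \]
The linear map $H\mapsto(H-\omega\Tr H)/\Tr A$ has traceless values and norm at most $C/D$. The linear form $\Tr H/\Tr A$ has norm at most $CD^{-1/2}$. Hence $\|\nabla^jF(A)\|_2\le C\sum_{i\le j}(n/D)^{i/2}D^{-(j-i)/2}$, which gives the claim.
\end{proof}

\subsection{Comparison with Wishart matrices}

For a random $A\in\HH$, let $K_j(A)$ be the $j$-linear form that maps $(J_1,\dots,J_j)$ to the classical joint cumulant of $\Tr(AJ_1),\dots,\Tr(AJ_j)$. For $\pi\in S_j$, let $\Tr_\pi(J_1,\dots,J_j)$ be the product of traces along the cycles of $\pi$. Note that $\|\Tr_\pi\|_2=D^{j/2}$. Let $\mathcal C_j$ be the sum of $\Tr_\pi$ over the full cycles $\pi$. From $\E e^{\Tr JW}=\det(I-J/s)^{-s}$ we get
\begin{equation}\label{eq:wishart}
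K_j(W)=s^{1-j}\mathcal C_j .
\end{equation}

\begin{proposition}\label{prop:indist}
Let $\lambda>1$. Let $A\geq cI$ be a regular random matrix such that
\begin{equation}\label{eq:match}
D^{j/2}\|K_j(A)-K_j(W)\|_2\le CD^{j/k}\qquad\text{for }1\le j<k.
\end{equation}
Then $|\E F(A)-\E F(W)|\le C(n/D^{2-2/k})^{1/2}$, uniformly in $n\geq1$ and in $M$.
\end{proposition}

\begin{proof}
Put $\epsilon=n/D^{2-2/k}$. We may assume that $\epsilon\le1$ and that $G$ is independent of $A$. For $0\le\theta\le\pi/2$, let
\[ G_\theta=\cos\theta\,(A^{1/2},0)+\sin\theta\,G/\sqrt s,\qquad B_\theta=G_\theta G_\theta^*, \]
where $A^{1/2}$ is padded with $s-D$ zero columns. Thus $B_0=A$ and $B_{\pi/2}=W$.

\emph{The path is well conditioned.} The event $\|G\|_\infty\le3\sqrt s$ is overwhelming. On it, $\|G_\theta\|_\infty\le C$, and the smallest singular value of $G_\theta$ is at least $c$ when $\theta$ is below a small constant. For larger $\theta$ and a fixed unit vector $x$, bounding the Gaussian density shows that $\|x^*G_\theta\|\le2\delta$ has probability at most $(C\delta)^{2s}$. The unit sphere has a $(\delta/C)$-net of size $(3C/\delta)^{2D}$, and $\lambda>1$. Taking $\delta$ small, we find a fixed compact interval of $(0,\infty)$ whose interior contains the spectrum of $B_\theta$ with overwhelming probability, for each $\theta$. Let $\hat B_\theta$ be $B_\theta$ clipped to this interval. It is a $C$-Lipschitz function of $G_\theta$, as one sees on the Hermitian dilation of $G_\theta$. So its law satisfies a Poincar\'e inequality with constant $C/D$, and $\E\|\partial_\theta\hat B_\theta\|_2^2\le CD$.

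\emph{Cumulants along the path.} Write $\mathcal K_A(J)=\log\E e^{\Tr JA}$ and $u=\sin^2\theta$. A Gaussian integral gives, as formal series,
\[ \mathcal K_{B_\theta}(J)=-s\Tr\log(I-uJ/s)+\mathcal K_A\big((1-u)J(I-uJ/s)^{-1}\big). \]
If $A$ had the law of $W$, then so would $B_\theta$, by unitary invariance of $G$. Subtracting,
\[ (\mathcal K_{B_\theta}-\mathcal K_W)(J)=(\mathcal K_A-\mathcal K_W)\Big((1-u)\sum_{a\ge1}(u/s)^{a-1}J^a\Big). \]
The multiplication map $M_D(\C)^{\otimes a}\to M_D(\C)$ has norm $D^{(a-1)/2}$. Hence \eqref{eq:match} implies, for $j<k$,
\begin{equation}\label{eq:dK}
\|\partial_\theta K_j(B_\theta)\|_2\le C\sum_{i\le j}D^{i/k-i/2}(\sqrt D/s)^{j-i}\le CD^{j/k-j/2}.
\end{equation}

\emph{Polynomial approximation.} Fix $\theta$. By solving a triangular system, choose a polynomial $P$ of degree less than $k$ with $\E\nabla^j(F-P)(\hat B_\theta)=0$ for all $j<k$. We apply the Poincar\'e inequality $k-1$ times, entry by entry, as is customary in higher-order concentration \cite{BGS19}. With Lemma \ref{lem:deriv} this gives
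\[ \E\|\nabla(F-P)(\hat B_\theta)\|_2^2\le CD^{1-k}(n/D)^k=C\epsilon^k/D. \]
By Cauchy--Schwarz, for almost every $\theta$,
\[ \partial_\theta\E F(\hat B_\theta)=\E\langle\nabla P(\hat B_\theta),\partial_\theta\hat B_\theta\rangle+O(\epsilon^{k/2}). \]
The coefficients of $P$ are polynomially bounded in $D$. So in expectations involving $P$ we may replace $\hat B_\theta$ by $B_\theta$, at a cost $O(e^{-cD})$. Every polynomial $P$ satisfies
\[ \E\langle\nabla P(B_\theta),\partial_\theta B_\theta\rangle=\sum_{j\ge1}\frac1{j!}\big\langle\partial_\theta K_j(B_\theta),\E\nabla^jP(B_\theta)\big\rangle, \]
as one checks on the generating function $e^{\Tr JB}$. By \eqref{eq:dK}, the choice of $P$ and Lemma \ref{lem:deriv}, the $j$-th term is $O(D^{j/k-j/2}(n/D)^{j/2})=O(\epsilon^{j/2})$. Integrating in $\theta$ concludes the proof, since $e^{-cD}\le C\epsilon^{1/2}$.
\end{proof}

\section{Random matrices built by alternating partial transpositions}\label{sec:schemes}

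\subsection{Causal tuples and schemes}

Let $y=(y_1,\dots,y_r)$ be self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$, and let $\mathcal I\subset\{1,\dots,r\}$. We call $y_i$ an \emph{output} if $i\in\mathcal I$ and an \emph{input} otherwise.

\begin{definition}
The tuple $y$ is \emph{$\mathcal I$-causal} if the following two conditions hold.
\begin{itemize}
\item The inputs, together with finitely many \emph{private} variables $z$, are free standard semicircular elements.
\item Each output $y_i$ lies in the von Neumann algebra generated by $z$ and the inputs of index less than $i$.
\end{itemize}
It is \emph{polynomial} if each output $y_i$ is a polynomial $p_i$ in these variables. It is \emph{orthonormal} if $\tau(y_i)=0$ and $\tau(y_iy_l)=\delta_{il}$.

A \emph{scheme} is a partition $\{1,\dots,r\}=\mathcal I_1\sqcup\mathcal I_2$, together with a polynomial orthonormal $\mathcal I_f$-causal tuple $y^{(f)}$ for each \emph{side} $f\in\{1,2\}$.
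\end{definition}

Put $\Gamma_1=\mathrm{id}$ and $\Gamma_2=\Gamma$. Given a scheme, replace the private variables of side $f$ by GUE matrices $Z^{(f)}$, all independent, and define recursively
\begin{equation}\label{eq:scheme}
Y_i=\Gamma_f\,p_i\big(Z^{(f)},(\Gamma_fY_l)_{l<i,\,l\notin\mathcal I_f}\big)\qquad\text{for }i\in\mathcal I_f.
\end{equation}
Each side thus receives the outputs of the other side as its inputs. Given real weights with $\sum c_i^2=1$, we set
\[ X=\sum_ic_iY_i,\qquad x^{(f)}=\sum_ic_iy^{(f)}_i. \]
We will see that $X$ behaves like $x^{(1)}$, and $X^\Gamma$ like $x^{(2)}$.

\subsection{Diagrammatic expansion}

Let $Y^{(f)}$ be the tuple obtained by using \eqref{eq:scheme} only for $i\in\mathcal I_f$, the other entries being fresh GUE matrices. We view tuples as real vectors, in coordinates for which a GUE matrix is a standard Gaussian vector. Define the formal series $\Lambda(J)=\log\E e^{\langle J,Y\rangle}-|J|^2/2$, and define $\Lambda_f$ in the same way from $Y^{(f)}$.

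A \emph{diagram} is a bipartite multigraph with vertices of types $1$ and $2$, and with some unpaired half-edges called \emph{legs}. Degrees include legs. Its \emph{value} is the tensor obtained by placing $\nabla^a\Lambda_f(0)$ at each vertex of type $f$ and degree $a$, and contracting along the edges. The following identity is in the spirit of the Martin--Siggia--Rose formalism \cite{MSR73}.

\begin{lemma}\label{lem:diagrams}
The tensor $\nabla^j\Lambda(0)$ is a finite linear combination of the values of connected diagrams with $j$ legs. The diagrams and their coefficients do not depend on $d$, and the two one-vertex diagrams have coefficient $1$.
\end{lemma}

\begin{proof}
Adjoin all private matrices to the three tuples, as a block of index $0$. Let $H_\alpha$ be the monic multivariate Hermite polynomials and $h_f(\alpha)=\E H_\alpha(Y^{(f)})$, so that $e^{\Lambda_f}=\sum h_f(\alpha)J^\alpha/\alpha!$. Let $|\alpha_l|$ be the degree of $\alpha$ in block $l$. For $l\notin\mathcal I_f$, block $l$ of $Y^{(f)}$ is a fresh Gaussian vector, and the later blocks are polynomials of bounded degree in it. Hence $h_f(\alpha)=0$ unless
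\begin{equation}\label{eq:causal}
|\alpha_l|\le C\sum_{i>l}|\alpha_i|\qquad\text{for all }l\notin\mathcal I_f.
\end{equation}
Let $\gamma$ denote the standard Gaussian expectation. We claim that, for every polynomial $P$,
\begin{equation}\label{eq:product}
\E P(Y)=\sum_{\alpha,\beta}\frac{h_1(\alpha)h_2(\beta)}{\alpha!\,\beta!}\,\gamma(PH_\alpha H_\beta).
\end{equation}
In a non-zero term, $|\alpha_l|$ and $|\beta_l|$ differ by at most $\deg P$. So \eqref{eq:causal} and downward induction on $l$ show that the sum is finite.

We prove \eqref{eq:product} by induction on $r$, the case $r=0$ being trivial. Say $r\in\mathcal I_1$. Then $\beta_r=0$ by \eqref{eq:causal}. Summing over $\alpha$ turns the right side into $\sum_\beta h_2(\beta)\E[(PH_\beta)(Y^{(1)})]/\beta!$. Thus neither side changes if the last block is replaced in $P$ by its expression \eqref{eq:scheme}. This reduces the claim to $r-1$.

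Applying \eqref{eq:product} to the coefficients of $e^{\langle J,\cdot\rangle-|J|^2/2}$ gives
\[ e^{\Lambda}=\sum_\alpha\frac1{\alpha!}\,(\partial^\alpha e^{\Lambda_1})(\partial^\alpha e^{\Lambda_2}). \]
No private coordinate occurs in both $\Lambda_1$ and $\Lambda_2$, so block $0$ can now be dropped. The right side is the generating series of all diagrams, with the usual symmetry factors. By the exponential formula, $\Lambda$ is the series of the connected ones. The monomials of $\Lambda_f$ also satisfy \eqref{eq:causal}, since this condition is additive. Summing it over the vertices of type $f$ bounds the number of edges with block index $l\notin\mathcal I_f$ in terms of $j$ and the number of edges with larger index. So only boundedly many diagrams contribute.
\end{proof}

\subsection{Cumulants}

Consider a connected bipartite multigraph with legs, with a cyclic order on the half-edges at each vertex. This is a ribbon graph. We obtain a second ribbon graph by reversing the orders at all vertices of type $2$. Let $g,g'$ be the two genera, and let $b,b'$ be the two numbers of faces that contain legs. We call the graph \emph{doubly planar} if $g=g'=0$. The following lemma is proved in Appendix \ref{app:graphs}.

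\begin{lemma}\label{lem:graphs}
Consider a doubly planar graph with $j$ legs.
\begin{itemize}
\item[(a)] If it has an edge, then at least two of its vertices meet at most two edges.
\item[(b)] If all degrees are at least $3$ and $b=b'=1$, then it is a tree.
\item[(c)] If all degrees are at least $3$ and $b+b'=3$, then all degrees are at most $2j$, and at most $2j-1$ if $j\ge3$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:cumulants}
For every scheme, $\E\tr Y_i=O(1/D)$. Suppose moreover that $m\geq2$, that all joint free cumulants of $y^{(2)}$ of orders $3,\dots,2m-1$ vanish, and that $\kappa_{2m}(x^{(2)})=0$. Put
\[ \mathcal E_j=D^{j/2}\big(K_j(X)-D^{1-j}\kappa_j(x^{(1)})\,\mathcal C_j\big). \]
Then $\|\mathcal E_j\|_2=O(d)$ for $j\le2m$, and $\|\mathcal E_j\|_2=O(1)$ for $j\le m$ unless $j=m=2$. In that last case, the restriction of $\mathcal E_2$ to matrices with both partial traces zero has norm $O(1)$.
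\end{proposition}

\begin{proof}
\emph{Vertices.} The matrices $\Gamma_fY^{(f)}_i$ are polynomials in independent GUE matrices. By Wick's formula, the joint cumulant of $\Tr(Y^{(f)}_{i_1}J_1),\dots,\Tr(Y^{(f)}_{i_a}J_a)$ is a sum over connected pairings. By Euler's formula it equals
\[ \sum_{\pi\in S_a}D^{2-a-\#\pi}\big(w_\pi+O(D^{-2})\big)\Tr_\pi(\Gamma_fJ_1,\dots,\Gamma_fJ_a), \]
where $\#\pi$ is the number of cycles and the number $w_\pi$ collects the planar pairings. When $\pi$ is a full cycle, $w_\pi$ is the free cumulant of the $y^{(f)}_{i_l}$ in the corresponding cyclic order, by the formula for cumulants with products as entries \cite[Lectures 11 and 22]{NS06}. In the coordinates of Lemma \ref{lem:diagrams} there is a further factor $D^{a/2}$. The power of $d$ then becomes $d^{-4(\#\pi-1)}$ times a factor $d^{2-\ell}$ for each cycle of length $\ell$. The tuple is orthonormal and $|J|^2/2$ has been subtracted. So in $\Lambda_f$ the leading coefficients with $\#\pi=1$ and $a\le2$ are zero.

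\emph{Power counting.} Fix a connected diagram with $j\geq1$ legs, the block indices of its half-edges, and a permutation $\pi_v$ at each vertex $v$. Split every vertex into \emph{nodes}, one for each cycle of $\pi_v$. Say that the resulting graph has $p$ components. The indices of the first tensor factor $\C^d$ run along the faces of the first ribbon graph. Those of the second factor run along the faces of the second one, because transposition reverses products. Each face without legs gives a factor $d$. The remaining strands form a tensor of norm $d^j$.

A component with $V$ nodes, $E$ edges and $j'$ legs has $\sum(2-\ell)=2V-2E-j'$. Applying Euler's formula to both ribbon graphs, the term under consideration has norm $O(d^e)$ with
\[ e=\sum_{\text{components}}(4-2g-2g'-b-b')-4\sum_v(\#\pi_v-1). \]
Connectedness gives $\sum_v(\#\pi_v-1)\ge p-1$, and a component with legs has $b,b'\geq1$. Hence $e\le2$, and the corrections $O(D^{-2})$ to the $w_\pi$ can be ignored.

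Suppose that $e\ge1$ and that no leading coefficient vanishes. Then every component is doubly planar, exactly one has legs, and $\sum_v(\#\pi_v-1)=p-1$. The last equality means that the components and the vertices with $\#\pi_v\geq2$ are linked as a tree, whose leaves are components. If $p>1$, some leaf has no legs. All its nodes but one are entire vertices, and so have degree at least $3$. This contradicts Lemma \ref{lem:graphs}(a). Therefore $p=1$, all the $\pi_v$ are full cycles, all degrees are at least $3$, and $e=4-b-b'$.

\emph{Conclusion.} If $e=2$, the diagram is a tree by Lemma \ref{lem:graphs}(b), so that $j=2+\sum_v(\deg v-2)\geq3$. If $e=1$, then $j\geq2$. For $j=1$ all terms are thus $O(1)$. This says that $D^{1/2}\|\E Y_i\|_2=O(1)$, and the first claim follows.

Under the additional hypotheses, vertices of type $2$ must have degree at least $2m$. For $j\le2m$, the only trees left are the single vertex of type $1$ and, when $j=2m$, the single vertex of type $2$. The former gives the main term of $K_j(X)$; for $j=2$ the main term is the Gaussian part. The latter contributes a multiple of $\kappa_{2m}(x^{(2)})=0$. Hence $\|\mathcal E_j\|_2=O(d)$.

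A diagram with $e=1$ has an edge, hence a vertex of type $2$. For $j\le m$, Lemma \ref{lem:graphs}(c) excludes this unless $j=m=2$. In that case each leg is alone in its face in one of the ribbon graphs, so the term only depends on partial traces of its arguments.
\end{proof}

\subsection{Smallest eigenvalues}

A PPT state may not have even one negative eigenvalue, so limiting spectral distributions are not enough. We prove the following statement in Appendix \ref{app:outliers}.

\begin{proposition}\label{prop:spectrum}
For every scheme, $X$ coincides with a regular matrix with overwhelming probability. For every fixed $\delta>0$ and $f\in\{1,2\}$, with overwhelming probability,
\[ \Gamma_fX\geq\big(\min\operatorname{spec}(x^{(f)})-\delta\big)I. \]
\end{proposition}

\section{Construction of the scheme}\label{sec:construction}

The two sides of a scheme only interact through the weights $c_i$, so we can design them separately. From now on $r\geq3$ is odd, $\mathcal I_1$ is the set of odd indices and $\mathcal I_2$ is the set of even ones. We call the weights \emph{paired} if they are positive, $\sum c_i^2=1$, and $c_{l+1}=c_l$ for every odd $l<r$.

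We will twice pass from causal tuples to polynomial ones, as follows. By Kaplansky's density theorem, a self-adjoint element with spectrum in a compact interval is an $L^2$-limit of self-adjoint polynomials in the generators with spectrum in that interval. If $i$ is the last output index, we apply this to the earlier outputs and to $\sum_{l\le i}c_ly_l$, and recover $y_i$ by subtraction. The joint moments then converge, the norms stay bounded, and the lower bound on $\sum_{l\le i}c_ly_l$ is preserved.

\subsection{The Marchenko--Pastur side}

\begin{proposition}\label{prop:side1}
Let $\lambda>1$ and $\eta>0$. There are paired weights with $c_r\le\eta$ and a polynomial orthonormal $\mathcal I_1$-causal tuple $y$ such that $x=\sum c_iy_i$ satisfies
\[ 1+\sigma x\ge(1-\sigma)^2/2,\qquad\kappa_j(x)=\sigma^{j-2}\quad\text{for }2\le j\le2m. \]
\end{proposition}

\begin{proof}
A private semicircular variable generates variables with any compactly supported law, and we also call these private. Let $w$ be a private variable with law $\mathrm{MP}_\lambda$, and let $\mu=\tau(w^{1/2})$. H\"older's inequality gives
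\[ 1\geq\mu^2\ge1/\tau(w^2)=1/(1+\sigma^2)>1/2. \]

We first build a non-polynomial tuple with unnormalized weights. Put $c_1=1$ and $y_1=(w-1)/\sigma$. Suppose that $y_1,\dots,y_l$ have been built and are orthonormal, with $l$ odd. Suppose also that $w_l=t+\sigma\sum_{i\le l}c_iy_i$ has the law of $tw$, where $t=(\sum_{i\le l}c_i^2)^{1/2}$. Set $c_{l+1}=c_l$ and define $h>0$ by $c_l^2=2\mu^2ht$. Let $z$ and $w'$ be new private variables, with $z$ semicircular and $w'$ free Poisson of rate $\lambda-1$ and jump size $1/\lambda$. With the circular element $\zeta=(y_{l+1}+\mathrm iz)/\sqrt2$, put
\[ w_{l+2}=\big(w_l^{1/2}+\sigma\sqrt h\,\zeta\big)\big(w_l^{1/2}+\sigma\sqrt h\,\zeta\big)^*+hw'. \]
This element has the law of $(t+h)w$. Indeed, by asymptotic freeness its law is the limiting spectral law of $LL^*$, where $L=((tW)^{1/2},0)+\sqrt{h/s}\,G'$ and $G'$ is an independent copy of $G$. And $LL^*$ is distributed as $(t+h)W$.

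By freeness, $\Delta=(w_{l+2}-w_l-h)/\sigma$ is orthogonal to $1,y_1,\dots,y_l$, and $\tau(\Delta y_{l+1})=\mu\sqrt{2ht}=c_{l+1}$. Consequently $\tau(\Delta^2)=(t+h)^2-t^2$. So we can write $\Delta=c_{l+1}y_{l+1}+c_{l+2}y_{l+2}$, where $y_1,\dots,y_{l+2}$ are orthonormal and
\[ c_{l+2}^2=2(1-\mu^2)ht+h^2. \]
This continues the induction. If $a=h/t$, the next value of this ratio is
\[ \frac{c_{l+2}^2}{2\mu^2(t+h)^2}=\frac{a\,(2(1-\mu^2)+a)}{2\mu^2(1+a)^2}\le\frac a{2\mu^2}. \]
Since $2\mu^2>1$, the quantity $c_l^2/t^2=2\mu^2a$ tends to $0$. We stop at an odd $r\geq3$ with $c_r\le\eta t$, and divide all weights by $t$. Then $1+\sigma x$ has law $\mathrm{MP}_\lambda$.

It remains to make the tuple polynomial while keeping the exact values of
\begin{equation}\label{eq:constraints}
\tau(y_i),\quad\tau(y_iy_l)\quad(i\text{ odd},\ l\le i),\qquad\tau(x^j)\quad(3\le j\le2m).
\end{equation}
The other orthonormality relations hold for every causal tuple. Perturb each output $y_i$ by an element of the span of $1,y_1,\dots,y_i$, allowing also $x^2,\dots,x^{2m-1}$ when $i=r$. These elements are linearly independent. Indeed, in the last variable $w'$, which has infinite spectrum and is free from the rest, $x^j$ has leading term a non-zero multiple of $w'^j$, whereas each $y_i$ has degree at most $1$. The differential of the map from the perturbation to \eqref{eq:constraints} is block triangular. Its diagonal blocks are Gram matrices of independent elements, up to positive row factors, so it is invertible.

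For polynomial approximants of $y$, the corresponding maps converge to this one in $C^1$ near $0$. By the inverse function theorem, a good enough approximant attains the values \eqref{eq:constraints} after a perturbation of arbitrarily small norm.
\end{proof}

\subsection{The Gauss quadrature side}

Let $P_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$ be the orthonormal polynomials of the standard semicircle law. Its $m$-point Gauss quadrature is
\[ \nu=\sum_{i=1}^m\nu_i\delta_{\xi_i},\qquad\xi_i=2\cos\frac{i\pi}{m+1},\qquad\nu_i=\frac2{m+1}\sin^2\frac{i\pi}{m+1}. \]
The smallest node is $-\sqrt{\lambda_{m-1}}$. The moments of $\nu$ are semicircular up to order $2m-1$. Since $P_m$ is monic and vanishes at the nodes, $\kappa_{2m}(\nu)=-1$.

Two special properties make the construction work. The first is that $P_{m-1}(\xi_i)=(-1)^{i+1}$. The second is that, for each $i$,
\begin{equation}\label{eq:balance}
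4\sum_{j:\ i+j\text{ odd}}\frac{\nu_j}{\xi_i-\xi_j}=\xi_i.
\end{equation}
To see this, note that the three-term recurrence gives $\int\frac{P_{m-1}(x)-P_{m-1}(y)}{x-y}\,d\nu(y)=P_{m-2}(x)$. At $x=\xi_i$, this identity shows that the left side of \eqref{eq:balance} equals $2(-1)^{i+1}(P_{m-2}(\xi_i)-\nu_iP_{m-1}'(\xi_i))$. The trigonometric formula gives $P_{m-2}(\xi_i)=(-1)^{i+1}\xi_i$ and $\nu_iP'_{m-1}(\xi_i)=(-1)^{i+1}\xi_i/2$, and \eqref{eq:balance} follows.

Below, the \emph{standard} cumulants are those of $r$ free standard semicircular elements.

\begin{lemma}\label{lem:approx}
Let $m\geq2$ and fix paired weights. There are polynomial $\mathcal I_2$-causal tuples $y$ such that $x=\sum c_iy_i\ge-\sqrt{\lambda_{m-1}}-2c_r$, the joint free cumulants of order at most $2m-1$ are arbitrarily close to the standard ones, and $\kappa_{2m}(x)$ is arbitrarily close to $0$.
\end{lemma}

\begin{proof}
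Fix a small $v_0>0$ and let $N\to\infty$. Error terms may depend on $v_0$. Using private variables, write each input $y_l$ with $l<r$ as $N^{-1/2}$ times a sum of $N$ free standard semicircular elements. List all these elements as $\zeta_1,\zeta_2,\dots$, in order of increasing $l$. If $\zeta_p$ comes from $y_l$, put $a_p=c_l/\sqrt N$ and $v_p=v_{p-1}+2a_p^2$.

\emph{An isospectral walk.} Let $b_0$ be a private variable with law $\nu$. Given $b=b_{p-1}$ with law $\nu$ and spectral projections $e_1,\dots,e_m$, put
\[ \varepsilon=P_{m-1}(b),\qquad\zeta_p'=-\varepsilon\zeta_p\varepsilon,\qquad\Omega=\sum_{i+j\text{ odd}}\frac{2e_i\zeta_pe_j}{\xi_j-\xi_i},\qquad b_p=e^{\theta\Omega}be^{-\theta\Omega}, \]
where $\theta=a_p/\sqrt{v_{p-1}}$. Since $\Omega^*=-\Omega$, the law of $b_p$ is again $\nu$. The element $\varepsilon$ is a self-adjoint unitary in the \emph{past} algebra, generated by $b_0,\zeta_1,\dots,\zeta_{p-1}$. So $\zeta'_p$ is standard semicircular and free from the past.

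We have $[\Omega,b]=2\sum_{i+j\text{ odd}}e_i\zeta_pe_j=\zeta_p+\zeta_p'$. By freeness and \eqref{eq:balance}, the conditional expectation of $[\Omega,[\Omega,b]]$ on the past is $-2b$. Expanding the exponentials,
\[ \sqrt{v_p}\,b_p=\sqrt{v_{p-1}}\,b+a_p(\zeta_p+\zeta_p')+\sqrt{v_{p-1}}\,\theta^2\big(b+\tfrac12[\Omega,[\Omega,b]]\big)+O(N^{-3/2}). \]
The third term is a martingale difference of norm $O(1/N)$. Summing over the $O(N)$ steps, we get
\begin{equation}\label{eq:walk}
\sqrt{v_p}\,b_p=\sqrt{v_0}\,b_0+\sum_{q\le p}a_q(\zeta_q+\zeta_q')+O(N^{-1/2})\qquad\text{in }L^2(\tau).
\end{equation}

\emph{Low moments.} Consider the family made of $b_0$ and, for each odd $l<r$, of the two sums $N^{-1/2}\sum\zeta_q$ and $N^{-1/2}\sum\zeta_q'$ over the $q\le p$ that come from $y_l$. All its members have norm at most $2$. Let $\delta_p$ be the largest difference between one of its joint moments of order at most $2m-1$ and the same moment of a free semicircular family with the same variances. Then $\delta_0=0$.

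Up to $O(N^{-3/2})$, step $p$ changes a moment by $1/N$ times a sum over the ways of replacing two letters by their increments. Such a pair cuts the cyclic word into two words $u$ and $u'$. The pairs $(\zeta_p,\zeta_p)$ and $(\zeta'_p,\zeta'_p)$ contribute $\tau(u)\tau(u')$, exactly as for the free family. A mixed pair contributes $-\tau(u\varepsilon)\tau(u'\varepsilon)$, instead of $0$.

The lengths of $u$ and $u'$ add up to at most $2m-3$, so one of them, say $u$, has length at most $m-2$. In a semicircular family, $P_{m-1}$ of a linear combination of variance $1$ is orthogonal to all such words. By \eqref{eq:walk}, it follows that $\tau(u\varepsilon)=O(\delta_{p-1}+N^{-1/2})$. Thus
\[ \delta_p\le(1+C/N)\delta_{p-1}+CN^{-3/2}, \]
and $\delta_p=O(N^{-1/2})$ for all $p$.

\emph{The outputs.} Let $y_{l+1}$ be the complete sum $N^{-1/2}\sum\zeta'_q$ associated with $y_l$. The tuple is $\mathcal I_2$-causal, and its cumulants of order at most $2m-1$ tend to the standard ones. Let $b_*$ be the last $b_p$. By \eqref{eq:walk}, we can achieve $\sum_{i<r}c_iy_i=\sqrt{1-c_r^2}\,b_*$ by a modification of $y_{r-1}$ which is uniformly bounded and has $L^2$ norm at most $C\sqrt{v_0}+o(1)$, with $C$ independent of $v_0$. Its effect on the cumulants is small when $v_0$ is small.

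Finally, let $\beta\geq0$ be a new private variable with law $(1-T^{-2m})\delta_0+T^{-2m}\delta_T$. Add a multiple of $\beta$ to $y_{r-1}$ so that
\[ \sum_{i<r}c_iy_i=\sqrt{1-c_r^2}\,(b_*+\beta)\geq-\sqrt{\lambda_{m-1}}. \]
As $T\to\infty$, we have $\kappa_j(\beta)\to0$ for $j<2m$ and $\kappa_{2m}(\beta)\to1=-\kappa_{2m}(\nu)$. Since $y_r$ is a free semicircular element of norm $2$, the tuple has the required properties. We conclude by polynomial approximation.
\end{proof}

\begin{proposition}\label{prop:side2}
Let $m\geq2$, fix paired weights and let $\eta>0$. There is a polynomial orthonormal $\mathcal I_2$-causal tuple $y$ whose joint free cumulants of orders $3,\dots,2m-1$ vanish, and such that $x=\sum c_iy_i$ satisfies $\kappa_{2m}(x)=0$ and $x\ge-\sqrt{\lambda_{m-1}}-2c_r-\eta$.
\end{proposition}

\begin{proof}
Consider arrays $\delta(i_1,\dots,i_j)$, $1\le j\le2m$, which are cyclically invariant, are conjugated by reversal, and vanish when the largest index is an input. They form a real vector space $\mathcal V$. For an $\mathcal I_2$-causal tuple, the deviation of the joint cumulants from the standard ones lies in $\mathcal V$, since each input is free from all earlier entries.

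Conversely, we claim that every small element of $\mathcal V$ is the deviation of a polynomial $\mathcal I_2$-causal tuple with entries of norm at most $3$. Take free standard semicircular elements $z_1,\dots,z_r$, and consider the tuples $(z_i+q_i)_i$. Here $q_i=0$ for inputs, and for outputs $q_i$ is a self-adjoint polynomial of degree less than $2m$ in $z_1,\dots,z_i$. Let $[i_2\cdots i_j]$ be the Wick word obtained from $z_{i_2}\cdots z_{i_j}$ by replacing each maximal run $z_i^a$ with $P_a(z_i)$. Wick words are orthonormal, and
\[ \kappa_j(q,z_{i_2},\dots,z_{i_j})=\tau(q\,[i_2\cdots i_j]). \]
Indeed, for a monomial $q$, both sides count the non-crossing pairings of equal letters that match each of $z_{i_2},\dots,z_{i_j}$ with a letter of $q$. Given $\delta\in\mathcal V$, define $q_i$ by requiring, for $i_2,\dots,i_j\le i$, that $\tau(q_i[i_2\cdots i_j])$ be $\delta(i,i_2,\dots,i_j)$ divided by the number of occurrences of $i$ in $(i,i_2,\dots,i_j)$. These $q_i$ are self-adjoint, and the first-order variation of the cumulants in this direction is $\delta$. So the map from $(q_i)$ to $\mathcal V$ is a submersion at $0$, which proves the claim.

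Fix $0<t<1$ with $3\sqrt{tr}\le\eta$. Let $y'$ be given by Lemma \ref{lem:approx}, and let $y''$ be a tuple given by the claim, built on variables free from those of $y'$. Then $y=\sqrt{1-t}\,y'+\sqrt t\,y''$ is again polynomial and $\mathcal I_2$-causal: the orthogonal combinations of the two sets of inputs become private variables. Its cumulants are $(1-t)^{j/2}\kappa_j(y')+t^{j/2}\kappa_j(y'')$. If the errors of $y'$ are small enough, we can choose $y''$ to cancel all those of order less than $2m$, and use the entry $\delta(r-1,\dots,r-1)$ of order $2m$ to get $\kappa_{2m}(x)=0$. The lower bound on $x$ decreases by at most $3\sqrt t\sum c_i\le\eta$.
\end{proof}

\section{Threshold result for the copy complexity}\label{sec:main}

\begin{theorem}\label{th:fake}
Fix $m\ge2$ and $\lambda>\lambda_{m-1}$, and let $\rho$ be the random state on $\C^d\otimes\C^d$ induced by an environment of dimension $\lfloor\lambda d^2\rfloor$. For $d$ large, there is a random PPT state $\omega$ on $\C^d\otimes\C^d$ such that, for all $n\geq1$,
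\[ \big\|\E\omega^{\otimes n}-\E\rho^{\otimes n}\big\|_1\le C\left(\frac n{d^{\,4-4/(2m+1)}}\right)^{1/2}, \]
where $C$ only depends on $\lambda$ and $m$.
\end{theorem}

\begin{proof}
Note that $\lambda>\lambda_1=1$. Choose $\eta>0$ with $\sigma(\sqrt{\lambda_{m-1}}+3\eta)<1$. Propositions \ref{prop:side1} and \ref{prop:side2} provide a scheme for which $1+\sigma x^{(1)}$ and $1+\sigma x^{(2)}$ are bounded below by a positive constant. By Proposition \ref{prop:spectrum}, the matrix $I+\sigma X$ and its partial transpose are at least $cI$ with overwhelming probability.

The free cumulants of $1+\sigma x^{(1)}$ are $\lambda^{1-j}$ for $j\le2m$, and $s=\lambda D+O(1)$. So \eqref{eq:wishart} and Proposition \ref{prop:cumulants} give, when $m\geq3$,
\begin{equation}\label{eq:final}
D^{j/2}\|K_j(I+\sigma X)-K_j(W)\|_2=\begin{cases}O(1)&\text{if }j\le m,\\O(d)&\text{if }m<j\le2m.\end{cases}
\end{equation}

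When $m=2$ we need to resample the marginals. Let $\Pi$ be the orthogonal projection of $\HH$ onto the span of the matrices $E\otimes I$ and $I\otimes E$ with $E$ traceless. It has rank $2(D-1)$ and commutes with $\Gamma$. Replace $X$ by $X'=X-\Pi X+\Pi Z$, where $Z$ is a new GUE matrix. The law of $X$ is invariant under local unitaries, so $\E\Pi X=0$. By Proposition \ref{prop:spectrum} and the Poincar\'e inequality, the covariance of $X$ is at most $C/D$. Hence $\|\Pi(X-Z)\|_2\le C$ with overwhelming probability. On the range of $\Pi$ we have $\|\cdot\|_\infty\le\sqrt{2/d}\,\|\cdot\|_2$, so both spectral bounds survive.

Let us check \eqref{eq:final} for $X'$. The mean is unchanged. By invariance, $K_2(X')$ is block diagonal with respect to $\R I$, the range of $\Pi$, and the matrices with zero partial traces. The norm of $DK_2(X')-\mathcal C_2$ is $O(1)$ on the first block, which has dimension $1$. It is zero on the second, and $O(1)$ on the third by Proposition \ref{prop:cumulants}. For $j=3,4$, the form $K_j(X')$ is $K_j(X)$ composed with $\mathrm{Id}-\Pi$ in each argument. Composing $\Tr(J_1\cdots J_j)$ with $\Pi$ in one argument multiplies its norm by $(\operatorname{rank}\Pi)^{1/2}/D=O(1/d)$. This adds $O(d)$ to the left side of \eqref{eq:final}, as allowed.

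In all cases, let $A$ be the regular version of $I+\sigma X$, or of $I+\sigma X'$, clipped from below at $c$. It differs from the original matrix with probability $O(e^{-cD})$, and the moments involved are polynomially bounded. So $A$ still satisfies \eqref{eq:final}. Since $d\le D^{j/k}$ for $j>m$, it satisfies \eqref{eq:match}. Let $\omega=A/\Tr A$ on the overwhelming event $A^\Gamma\geq0$, and $\omega=I/D$ otherwise. Proposition \ref{prop:indist}, applied to every $M$, gives the result.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $m\ge2$ and $\lambda_{m-1}<\lambda<\lambda_m$. There are $c,C>0$, depending only on $\lambda$, such that for $d$ large,
\[ c\,d^{\,4-4/(2m+1)}\le N(d,\lambda)\le C\,d^{\,4-4/(2m+1)}. \]
\end{corollary}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. A certificate that accepts $\rho$ with average probability at least $2/3$ accepts the state $\omega$ of Theorem \ref{th:fake} with probability at most $1/3$. So $\|\E\omega^{\otimes n}-\E\rho^{\otimes n}\|_1\geq1/3$, and the lower bound follows.
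\end{proof}

\section{Summary and perspectives}\label{sec:conclusion}

For $1<\lambda<4$ different from every $\lambda_m$, no protocol certifies that a random induced state is not PPT with fewer copies, up to a constant factor, than the moment test of Section \ref{sec:upper}. The exponent of the copy complexity jumps at each threshold of \cite{LM26}. This includes $\lambda_1=1$, because Proposition \ref{prop:upper} gives $O(d^{8/3})$ for $\lambda<1$.

We have not proved a lower bound for $\lambda\le1$, where Wishart matrices are not well conditioned and Section \ref{sec:indist} does not apply. At $\lambda=\lambda_m$ with $m\geq2$, our results only place $N(d,\lambda)$ between the orders of the two neighbouring steps. It would be interesting to determine it there, and to understand how the constants behave nearby. Our upper bound uses collective measurements, and one may ask whether the same thresholds govern single-copy protocols. Finally, realignment is, like partial transposition, a rearrangement of tensor indices. Alternating constructions might therefore also decide whether its moment relaxations \cite{MGN26} are optimal on random states.

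\appendix

\section{Doubly planar graphs}\label{app:graphs}

We prove Lemma \ref{lem:graphs}. In this appendix the \emph{valence} of a vertex is the number of edges that it meets, legs excluded. An edge $uv$ is a \emph{chord} if $u$ and $v$ are joined by two internally disjoint paths that avoid it. The edge and the two paths then form a theta graph. A ribbon theta graph is planar for exactly one of the two relative orientations of its branch vertices. Since $u$ and $v$ have different types, \emph{a doubly planar graph has no chord}.

We use a classical property of minimally $2$-connected graphs \cite{Dir67,Plu68}, and include its proof. A \emph{digon}, i.e.~a pair of parallel edges, counts as a cycle.

\begin{lemma}\label{lem:dirac}
In a $2$-connected loopless multigraph, a cycle none of whose edges is a chord contains at least two vertices of valence $2$.
\end{lemma}

\begin{proof}
An \emph{ear} is a path that joins two distinct vertices of the cycle and is otherwise disjoint from it. By $2$-connectivity, every vertex of the cycle with valence at least $3$ is an end of an ear. We may thus assume that there is an ear. It cuts the cycle into two arcs. Inside either arc, take a minimal subarc $[u,v]$ whose ends are joined by an ear $P$. It is not a single edge, as that edge would be a chord. Let $w$ be the neighbour of $u$ in it.

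Suppose that $w$ is an end of an ear $P'$. By minimality, $P'$ is disjoint from $P$ and ends outside $[u,v]$. We can then go from $u$ to $w$ along $P$ and back through the subarc, or along the rest of the cycle and then $P'$. So $uw$ is a chord, a contradiction. Hence each of the two arcs has an interior vertex of valence $2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graphs}]
(a) All the edges at an end of a longest path lead to vertices of that path. If there were three of them, the middle one would be a chord. So both ends have valence at most $2$.

Assume from now on that all degrees are at least $3$. A \emph{branch} at a vertex $v$ is a component of the graph with $v$ removed. Applying the argument of (a) to a branch together with $v$ shows that every branch carries a leg.

(b) Join all the legs to a new vertex. Since $b=b'=1$, both planar embeddings extend, so no original edge is a chord of the new graph. The new graph is $2$-connected, because every branch carries a leg. The original vertices have valence at least $3$ in it. By Lemma \ref{lem:dirac}, the original graph has no cycle.

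(c) Fix a vertex $v$. The branches at $v$ correspond to the blocks $B$ that contain $v$. Let $\delta_B$ be the valence of $v$ in $B$. We claim that the branch carries at least $\delta_B$ legs, unless $B$ is a digon. This is clear if $B$ is a single edge.

Otherwise $B$ is $2$-connected. Each vertex $u\neq v$ of valence $2$ in $B$ has a leg or a branch disjoint from $B$, and so accounts for a leg of its own. It suffices to find $\delta_B$ such vertices. If $\delta_B\geq3$, let $T$ be the component of $v$ in the subgraph induced by the vertices of valence at least $3$ in $B$. By Lemma \ref{lem:dirac}, $T$ is a tree, and the edges of $B$ that leave $T$ end at distinct vertices of valence $2$. There are at least $\delta_B+3(|T|-1)-2(|T|-1)\geq\delta_B$ such edges. If $\delta_B=2$, then either $B$ is a cycle of length at least $4$, or the preceding argument applies to another vertex and gives three vertices of valence $2$. This proves the claim.

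It follows that $\deg v\le2j$, with equality only if $v$ lies on $j$ digons, each leading to exactly one leg. Suppose that this is the case. In one of the embeddings all legs lie in one face, hence on the same side of each digon. Up to a reflection, the other embedding has the same cyclic order at $v$ and the reversed orders at its neighbours. In it, each digon separates its own leg from all the others. The legs then lie in $j$ different faces, so $j\le2$.
\end{proof}

\section{Absence of outliers}\label{app:outliers}

We prove Proposition \ref{prop:spectrum}. By symmetry between the sides, we may take $f=1$. Let $a=\min\operatorname{spec}(x^{(1)})$. The group $U(d)\times U(d)$ acts on $Z^{(1)}$ by conjugation with $U\otimes V$, and on $Z^{(2)}$ by conjugation with $U\otimes\bar V$. This preserves their law, and conjugates each $Y_i$ by $U\otimes V$. We say that $Y_i$ is \emph{equivariant}.

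\subsection{Truncation}

Let $Y$ be an equivariant $C$-Lipschitz function of the GUE matrices, with $|\E\tr Y|\le C$. By Schur's lemma, $\E Y$ is a bounded multiple of $I$. Gaussian concentration and a net of the unit sphere then show that $\|Y\|_\infty$ and $\|Y^\Gamma\|_\infty$ are bounded by a constant with overwhelming probability. Moreover, polynomials are Lipschitz on operator norm balls.

We can therefore clip the arguments of $p_1,\dots,p_r$ in \eqref{eq:scheme}, in this order, to large enough fixed intervals, and finally clip $\sum c_iY_i$. This yields a regular equivariant matrix $\hat X$, equal to $X$ with overwhelming probability. Let $[-R,R]$ contain the spectra of $\hat X$ and $x^{(1)}$.

\subsection{There are boundedly many outliers}

We first note that $\E\tr X^q\to\tau((x^{(1)})^q)$ for every $q$. Indeed, $(x^{(1)})^q$ is its trace, plus a combination of the $y^{(1)}_i$, plus an orthogonal remainder. If the remainder is not the zero polynomial, we normalize it and append it to the scheme as a new output of side $1$. The first claim of Proposition \ref{prop:cumulants} then applies to all the non-constant terms.

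To get a rate we use the first step of the polynomial method of \cite{CGTH24,CGH24}. Expand $X$ into monomials in the GUE matrices $Z^{(1)}$ and $\Gamma Z^{(2)}$. A monomial multiplies its letters in one order on the first tensor factor, and in another order on the second. Each Wick pairing therefore contributes $d^{-2g}d^{-2g'}$ to its expected normalized trace, for two genera $g,g'$. So, for a real polynomial $h$ of degree $q\geq1$, we have $\E\tr h(X)=\Phi(d^{-2})$, where $\Phi$ is a polynomial of degree at most $Cq$ and $\Phi(0)=\tau(h(x^{(1)}))$.

Suppose that $|h|\le1$ on $[-R,R]$, so that $|h(x)|\le(2|x|/R)^q$ outside. Crudely, $\E\|X\|_\infty^{2q}\le(dq)^{Cq}$. By Cauchy--Schwarz, $|\E\tr h(X)-\E\tr h(\hat X)|\le1/D$ for all $d\geq d_1=C_1q^2$, if $C_1$ is a large enough integer. In particular $|\Phi(d^{-2})|\le2$ for $d\geq d_1$. These points are $2d_1^{-3}$-dense in $[0,d_1^{-2}]$. On this interval, Markov's inequality gives $\sup|\Phi'|\le Cq^2d_1^2\sup|\Phi|$. For $C_1$ large it follows that $\sup|\Phi|\le4$, and then that $\sup|\Phi'|\le Cq^6$. Hence
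\[ \big|\E\tr h(\hat X)-\tau(h(x^{(1)}))\big|\le Cq^6/D, \]
an inequality which is trivial for $d<d_1$. By expanding in Chebyshev polynomials, the left side is $O(1/D)$ for every fixed smooth function $h$. Therefore the number $\ell$ of eigenvalues of $\hat X$ below $a-\delta$ satisfies $\E\ell\le C$.

\subsection{There are no outliers}

The idea is that isolated outliers would give an equivariant matrix of bounded rank that is close to a polynomial of bounded degree. The next lemma forbids this.

\begin{lemma}\label{lem:fourth}
Let $Q$ be an equivariant $\HH$-valued polynomial of degree at most $J$ in the entries of the GUE matrices. Then $\E\Tr Q^4\le C_J(\E\Tr Q^2)^2/D$.
\end{lemma}

\begin{proof}
Assume that $\E\Tr Q^2=1$. Let $\mathcal W$ be the complexified space of Gaussian coordinates. The component of $Q$ in the $j$-th Wiener chaos has an invariant coefficient tensor $T\in\C^D\otimes\overline{\C^D}\otimes\mathcal W^{\otimes j}$, with $\|T\|_2\le1$. For each $i$, we can view $T$ as an intertwiner from $\C^D\otimes\mathcal W^{\otimes i}$ to $\C^D\otimes\mathcal W^{\otimes(j-i)}$.

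The centre of $U(d)\times U(d)$ acts on these spaces as it does on $\C^D$. So every irreducible subrepresentation is a tensor product of two representations of $U(d)$, neither of which is a power of the determinant. Each of the two has dimension at least $d$. The non-zero singular values of the intertwiner thus have multiplicity at least $D$, and its operator norm is at most $D^{-1/2}$.

By Wick's formula, $\E\Tr Q^4$ is a sum of at most $C_J$ contractions of four such tensors $T_1,\dots,T_4$, with no self-contractions. Order them as $T_1,T_2,T_4,T_3$. Then $T_2$ and $T_4$ each share one matrix index with an earlier tensor and one with a later tensor. They thus act as operators of the above form, or their transposes, between the vectors $T_1$ and $T_3$. Each contraction is at most $1/D$ in absolute value.
\end{proof}

Let $S=\varphi(\hat X)$, where $\varphi(x)=(a-\delta-x)_+^2$. This matrix is equivariant, has bounded norm and has rank $\ell$. In an eigenbasis of $\hat X$, the differential of $\varphi$ multiplies the entries by bounded divided differences, and at most $2D\ell$ of these are non-zero. Also, $\hat X$ is $CD^{-1/2}$-Lipschitz in standard Gaussian coordinates. So the Jacobian of $S$ in these coordinates satisfies $\E\|\nabla S\|_2^2\le C\E\ell\le C$.

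Let $Q$ be the projection of $S$ onto the Wiener chaoses of degree at most $J$. It is equivariant, with $\E\|Q\|_2^2\le\E\|S\|_2^2\le C$, and the bound on the Jacobian gives $\E\|S-Q\|_2^2\le C/J$. By H\"older's inequality and Lemma \ref{lem:fourth},
\[ \E\|Q\|_2^2=\E\Tr(SQ)\le(\E\Tr S^{4/3})^{3/4}(\E\Tr Q^4)^{1/4}\le C_JD^{-1/4}. \]
Letting $d\to\infty$ and then $J\to\infty$, we find that $\E\|S\|_2^2\to0$. So the smallest eigenvalue of $\hat X$ has median at least $a-2\delta$ for $d$ large. It is a Lipschitz function of the GUE matrices, and is therefore at least $a-3\delta$ with overwhelming probability. Since $\delta$ is arbitrary, Proposition \ref{prop:spectrum} follows. \qed

\end{document}
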